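# Rational Learning and Choice Frequencies: When the Action Believed to Be Worse Is Chosen More Often

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rational decision maker who always sees the payoff of one action, but sees the payoff of another only by choosing it, tends to end up believing that the first is better. She also has a reason to try the second. I ask which action she chooses more often in total, on average over her prior. With normal payoffs and independent normal priors with equal means, it is the second. Under every optimal policy, for any horizon of at least three periods and any summable positive discount weights, the second action receives more than half of the weighted choices. Yet in every period from the third onward, most decision makers believe it to be inferior. For long undiscounted tasks with normal payoffs, the result about choices extends to any common prior density with finite variance and a bounded second logarithmic derivative. The second action is then chosen $T/2+(C+o(1))\log T$ times in $T$ periods, with an explicit constant $C>0$. For binary payoffs with uniform priors, I prove only that the two expected totals differ by $O(\log^2T)$.

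*Keywords:* learning, sampling, hot stove effect, foregone payoffs, rational analysis

People who avoid alternatives that have disappointed them lose the chance to correct unfavorable impressions (Denrell, 2005). Le Mens and Denrell (2011) showed that this mechanism requires no error of reasoning. In their model, the payoff of one action, $I$, is observed in every period, whereas the payoff of the other, $S$, is observed only when it is chosen. Even a Bayesian who maximizes her expected payoff tends to end up favoring $I$. They proposed that this helps explain the appeal of popular and proximate alternatives.

Their Figure 2 raises a question that they did not pursue. It shows that $S$ is chosen more often at first and $I$ more often later. Which effect is larger?

To see why this matters, imagine a buyer with two suppliers. A trade newsletter reports every week on the first, but she can assess the second only by ordering from it. The existing theory says that she will probably come to think better of the first. A supplier, however, is paid for orders. Should it want to be in the newsletter?

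I show that, with normal payoffs and normal priors with equal means, it should not. The early gain of $S$ always exceeds its later loss. Selective feedback thus hurts the reputation of an action and increases its expected use. With normal payoffs and a long horizon, the conclusion about use also holds for a broad class of smooth common priors, including skewed and multimodal ones.

Earlier analyses concern where learning ends. Optimal learners may settle on an inferior action (Brezzi & Lai, 2000; Rothschild, 1974), come to prefer a sure payoff to an equally good uncertain one (Denrell, 2007), and invest too little in the long run (Fryer & Harms, 2018). Denrell (2024) proved that most normal Bayesian learners underestimate an alternative when the size of a second sample increases with their first impression. Another literature counts the choices of an action *given that it is inferior* and derives the resulting regret (Lai, 1987; Lai & Robbins, 1985). Neither approach settles the total, which is a small difference between opposing effects. I know of no earlier result on its sign in this model.

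I first solve the normal case, then turn to general priors and binary payoffs, and finally discuss implications. All proofs are in the Appendix.

## A Simple Setting

A decision maker chooses $S$ or $I$ in periods $t=1,\dots,T$, where $3\le T\le\infty$. The actions have independent qualities $u^S$ and $u^I$, drawn from priors that she knows. Given the qualities, payoffs are independent, with means $u^S$ and $u^I$. She maximizes the expected sum of payoffs, giving period $t$ a weight $w_t>0$, with $W=\sum_t w_t<\infty$. Finite undiscounted tasks and geometric discounting are both included.

Let $A_t=1$ if she chooses $S$ in period $t$, and $A_t=0$ otherwise. The object of study is the weighted number of choices of $S$,

$$N=\sum_t w_tA_t.$$

Write $\Delta=u^S-u^I$, and let $D_t$ be her posterior mean of $\Delta$ at the start of period $t$. Relative to always choosing $I$, her expected gain is $E[\Delta N]=E\sum_t w_tA_tD_t$. Unless stated otherwise, expectations average over the prior.

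In this section, payoffs are normal with variance $\sigma^2>0$. The priors are normal with variances $\tau_S^2>0$ and $\tau_I^2\ge0$, and $d=E\Delta$. The case $\tau_I=0$ is the classical choice between an uncertain alternative and a known one.

The benchmark is *full feedback*, in which both payoffs are always observed and the action with the higher estimate is chosen. I mark it with a superscript $F$ and break its ties in favor of $S$.

### The Optimal Policy

Choosing $S$ reveals everything that choosing $I$ reveals, and more. An optimal policy therefore chooses $S$ when $D_t>0$. When $D_t<0$, it weighs the current loss against the value of an extra observation.

Le Mens and Denrell (2011, Lemma 2) stated that this tradeoff is resolved by comparing the Gittins index of $S$ with the estimate of $I$. That rule is not optimal in general, because it can pay to learn about $I$ before testing $S$. The Appendix gives a counterexample. My arguments need no formula for the optimal policy.

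### Implications of the Optimal Policy

**Theorem 1.** *With normal payoffs and normal priors, every optimal policy has the following properties.*

*(i) If $d\ge0$, then $P(D_t>0)<P(D_t^F>0)$ in every period $t\ge3$.*

*(ii) If $d\ge0$, then $EN>EN^F$.*

*(iii) If $d<0$, $\tau_S=\tau_I$, and $w_t=1$, then $EN<EN^F$ for all sufficiently large finite $T$.*

*In particular, if $d=0$, then*

$$P(D_t<0)>\tfrac12\ \text{ in every period } t\ge3,\qquad\text{but}\qquad EN>w_1+\tfrac12(W-w_1).$$

Part (i) is the familiar belief asymmetry, here obtained period by period. Part (ii) is the main result. The last inequality shows that $S$ keeps its majority even if the first period, in which it is always chosen, is left out. Part (iii) shows that the condition $d\ge0$ cannot be dropped.

For intuition, take three equally weighted periods, $d=0$, and a known $u^I$. After the first period, $D_2$ has a centered normal density $p$. Let $s$ be the standard deviation of the revision that a second observation would cause. If $D_2=z<0$, that observation puts $S$ back in the lead with probability $\Phi(z/s)$, where $\Phi$ is the standard normal distribution function.

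The observation costs $|z|$ and is worth $\int_{-\infty}^z\Phi(v/s)\,dv$. The decision maker therefore explores down to the point $-b$ at which

$$b=\int_{-\infty}^{-b}\Phi(z/s)\,dz.$$

Compared with full feedback, $S$ gains the second-period choices of those in $(-b,0)$. It loses the third-period choices of those below $-b$ who would have changed their minds. The break-even condition says that these two groups would be equally large if $p$ were flat. But the explorers are closer to the center of $p$:

$$\int_{-b}^0p(z)\,dz\;>\;b\,p(-b)\;>\;\int_{-\infty}^{-b}\Phi(z/s)\,p(z)\,dz.$$

For very noisy payoffs, the probabilities of choosing $S$ in the three periods are approximately 1, .61, and .42.

The same comparison works for any horizon. Lemma 5 expresses $EN-EN^F$ as a sum of terms, one for each period, none of which is negative.

## A General Result for Long Horizons

One might suspect that Theorem 1 depends on the symmetry or the single peak of the normal prior. For long horizons, it depends on neither.

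### Model: An Arbitrary Smooth Prior

Call a density $f$ *regular* if it is positive on the real line, has finite variance, and $(\log f)''$ is continuous and bounded. Examples include the logistic density, Student densities with more than two degrees of freedom, and all finite mixtures of normal densities with a common variance.

### Choices Under the Optimal Policy

**Theorem 2.** *Suppose that the two qualities are independent draws from the same regular density $f$, that payoffs are normal with variance $\sigma^2$, and that $w_t=1$. As $T\to\infty$, every optimal policy satisfies*

$$EN=\frac T2+\frac{\sigma^2\log T}{2}\iint\left(\frac{f(x)-f(y)}{x-y}\right)^2dx\,dy+O\!\left(\sqrt{\log T}\,(\log\log T)^2\right).$$

*The integral is finite and positive. Hence $EN>T/2$ for all sufficiently large $T$.*

For a normal prior with variance $\tau^2$, the surplus is asymptotic to $(\sigma^2/2\tau^2)\log T$.

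The explanation has two parts. First, an optimal decision maker cannot gain by adding a small constant to the payoffs of one action before interpreting them. This yields an exact identity between the surplus of $S$ and her regret, weighted by the slope of the log prior (Lemma 6). Second, in a long task, most regret comes from testing an $S$ that is in fact inferior. A gap of size $s$ costs about $2\sigma^2(\log T)/s$ (Lemma 8).

Together, these facts make the coefficient of $\log T$ equal to

$$2\sigma^2\int_0^\infty\frac{\gamma(0)-\gamma(s)}{s^2}\,ds,$$

where $\gamma$ is the density of $\Delta$. The difference between two independent draws from $f$ has its highest density at zero, whatever the shape of $f$. This is why the sign is always the same.

### Robustness to Binary Payoffs

Le Mens and Denrell's simulations used binary payoffs and uniform priors. For that task, I can show that the early and late effects nearly cancel. Let $R=W\,E\max(\Delta,0)-E[\Delta N]$ be the optimal policy's expected regret.

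**Theorem 3.** *With Bernoulli payoffs and independent uniform priors, every optimal policy satisfies*

$$|EN-W/2|\le3R.$$

*In particular, if $w_t=1$, then $EN=T/2+O(\log^2T)$.*

I have not determined the sign of $EN-W/2$ for binary payoffs.

## Theoretical Implications

### Beliefs and Market Shares

The conflict between beliefs and choices can be permanent in a population. Consider the normal model with $d=0$. Suppose that each consumer has her own draws of the two qualities, remains for another period with probability $\delta\in(0,1)$, and is otherwise replaced by a newcomer. Her weights $w_t=\delta^{t-1}$ are then proportional to the stationary age distribution, so $EN/W$ is the market share of $S$.

By Theorem 1, most experienced consumers rate $I$ higher while most purchases go to $S$. Evidence that accessible alternatives are better liked therefore does not establish that they are more used.

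### Who Benefits From Being Observable?

With normal priors of equal variance, selective feedback increases the expected use of an action at every undiscounted horizon if and only if its prior mean is at least that of its rival. An underdog benefits from incidental information in long tasks, whereas a favorite never does. This resembles the way product information rotates a demand curve (Johnson & Myatt, 2006). Here, however, information arrives through the consumer's own choices, and equality of prior means is not a neutral point.

## Empirical Implications

Le Mens and Denrell (2011) cited experiments in which information about foregone payoffs increased the choice of an alternative. Theorem 1 makes the rational prediction more specific. In a finite normal task with $d\ge0$, such information should increase the choice of $S$ in the last period but *decrease* its total.

This prediction distinguishes optimal sampling from Bayesian updating alone. Let $d=0$, and consider a Bayesian who starts with $S$ and then always takes the action with the higher estimate. The proof of Theorem 1(i) applies to her as well. Over periods 2 through $T$, her expected share of $S$ is therefore below one half, whereas an optimal learner's is above one half. The dividing line involves no fitted parameter. The comparison is of interest because people often neglect opportunities to learn (Trautmann & Zeckhauser, 2013).

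A test would have to draw qualities from an announced prior, since the theorems do not condition on a fixed pair of qualities. It should also use a short task. The surplus in Theorem 2 is a vanishing fraction of $T$, and the proofs rely on exact optimality.

## Conclusion

Rational learners can favor the more accessible action in their beliefs and the less accessible one in their choices. With normal payoffs and normal priors with equal means, this happens at every horizon of at least three periods: the exploration that precedes abandonment more than repays the choices that abandonment costs. Whether it also does so with binary payoffs and uniform priors remains open.

## Appendix: Choice Frequencies Under Optimal Sampling

Write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. Policies may be randomized.

### The Value of an Extra Observation

Consider the normal model. After $n$ observations, the posterior variance of $u^i$ is $v_i(n)=\sigma^2\tau_i^2/(\sigma^2+n\tau_i^2)$. The state in period $t$ is $(z,n)$, where $z=D_t$ and $n$ counts observations of $S$.

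If $I$ is chosen, $D_{t+1}-D_t$ is centered normal with variance $v_I(t-1)-v_I(t)$. If $S$ is chosen, the variance is larger by $v_S(n)-v_S(n+1)>0$. Under full feedback, $D_t^F$ is normal with mean $d$ and variance

$$\theta_t=\tau_S^2+\tau_I^2-v_S(t-1)-v_I(t-1).$$

Let $V_t(z,n)$ be the maximal value of $E\sum_{k\ge t}w_kA_kD_k$ from this state, with $V_{T+1}=0$. Let $Q_t^S(z,n)$ and $Q_t^I(z,n)$ be the expectations of $V_{t+1}$ after the two choices. Then

$$V_t=\max\{w_tz+Q_t^S,\;Q_t^I\},$$

and an optimal policy almost surely chooses a maximizing action. Put $U_t=Q_t^S-Q_t^I$.

**Lemma 4.** *The function $U_t(z,n)$ is nonnegative, is continuous in $z$, and tends to zero as $z\to-\infty$. It is strictly positive if $t<T$.*

*Proof.* The increments of $D$ have laws that do not depend on $z$. Each policy, written as a function of these increments, thus has a value that is affine in $z$ with slope in $[0,W]$. This gives continuity. Both $Q_t^S$ and $Q_t^I$ lie between zero and $W\,E[\Delta^+\mid z,n]$, which gives the limit.

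After choosing $S$, the decision maker can ignore its payoff and continue with a policy that is optimal after choosing $I$. She then obtains $Q_t^I$, so $U_t\ge0$. It follows that $S$ is the only optimal choice when $z>0$, and $I$ is the only optimal choice when $z$ is sufficiently negative.

Suppose $t<T$ and $U_t(z,n)=0$. Then ignoring the payoff is optimal. But given the period-$t$ payoff of $I$, the ignored payoff makes $D_{t+1}$ a nondegenerate normal variable. Each action is therefore the only optimal one in period $t+1$ with positive conditional probability. A choice that ignores this payoff cannot be optimal, a contradiction. ∎

Define

$$c_t(z)=\min\{w_tz^-,\;U_t(z,t-1)\}.$$

This function does not depend on $d$. It vanishes for $z\ge0$ and, if $t<T$, is positive for $z<0$.

**Lemma 5.** *If $d\ge0$, every optimal policy satisfies*

$$EN-EN^F=\sum_{t\ge2}\frac{E\left[c_t(D_t^F)\,(d-D_t^F)\right]}{\theta_t}.$$

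The proof combines two standard devices: telescoping the Bellman equation along another process (cf. Kakade & Langford, 2002), and recovering the use of an action by differentiating the value (cf. Whittle, 1980).

*Proof.* The Bellman equation can be written as

$$V_t(z,t-1)=w_tz^+-c_t(z)+E\left[V_{t+1}(D^F_{t+1},t)\mid D_t^F=z\right].$$

Iteration gives

$$V_1(d,0)=\max\{w_1d,-U_1(d,0)\}+\sum_{t\ge2}E\left[w_t(D_t^F)^+-c_t(D_t^F)\right].$$

If $T=\infty$, the remainder after period $t$ is at most $E\Delta^+\sum_{k>t}w_k$, which tends to zero.

By Lemma 4, the first term equals $w_1d$ in a neighborhood of any $d\ge0$. The series can be differentiated term by term, because $c_t(z)\le w_t|z|$ and $0<\theta_2\le\theta_t\le\tau_S^2+\tau_I^2$. Differentiating the normal densities yields

$$\frac{\partial V_1(d,0)}{\partial d}=w_1+\sum_{t\ge2}w_t\Phi\!\left(\frac d{\sqrt{\theta_t}}\right)+\sum_{t\ge2}\frac{E[c_t(D_t^F)(d-D_t^F)]}{\theta_t}.$$

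The first two terms add up to $EN^F$.

Now fix an optimal policy. If the prior mean of $u^S$ changes by $\varepsilon$, the decision maker can subtract $\varepsilon$ from each observed payoff of $S$ and use the same policy. Thus $V_1(d+\varepsilon,0)\ge V_1(d,0)+\varepsilon EN$ for both signs of $\varepsilon$. The derivative must therefore equal $EN$. ∎

### Proof of Theorem 1(i) and 1(ii)

For (ii), each term in Lemma 5 is nonnegative, because $c_t$ vanishes on $[0,\infty)$ and $d\ge0$. The term $t=2$ is positive because $T\ge3$.

For (i), fix a period $k\ge3$. For $t<k$, let $M_t$ be the conditional probability of $D_k>0$ if $S$ were chosen in all of the periods $t,\dots,k-1$. In state $(D_t,n)$,

$$M_t=\Phi(D_t/s),\qquad s^2=v_S(n)-v_S(n+k-t)+v_I(t-1)-v_I(k-1).$$

Set $M_k=\mathbf 1\{D_k>0\}$.

If $S$ is chosen in period $t$, the conditional expectation of $M_{t+1}$ is $M_t$. If $I$ is chosen, then $D_t\le0$, and that expectation is the probability that a normal variable with mean $D_t$ and variance less than $s^2$ is positive. It is at most $M_t$, and strictly less if $D_t<0$.

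By Lemma 4, $S$ is chosen in period 1, and with positive probability $I$ is chosen in period 2 with $D_2<0$. Hence

$$P(D_k>0)=EM_k<M_1=P(D_k^F>0).$$

Finally, $P(D_k=0)=0$, because $D_k$ equals one of finitely many nondegenerate normal variables, one for each possible number of observations of $S$. The statements for $d=0$ follow. ∎

### Regret and the Prior

In this subsection and the next, $w_t=1$, and I rescale so that $\sigma=1$. The variables $u^S-d$ and $u^I$ are independent with regular density $f$. Fix an optimal policy, and define

$$\bar N(x,y)=E[N\mid u^S=x,u^I=y],\qquad N^*(x,y)=T\,\mathbf 1\{x>y\},$$

$$r(x,y)=(x-y)\bigl(N^*(x,y)-\bar N(x,y)\bigr).$$

The regret $r$ lies between $0$ and $T|x-y|$, and optimality means that $Er$ is minimal. Constants $C$ may change from line to line and do not depend on $T$ or on the policy.

Let $\ell=(\log f)'$ and $K=\sup|\ell'|$. Taylor's theorem gives

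$$f(x+s)\ge f(x)\exp\{s\ell(x)-Ks^2/2\}.\tag{A1}$$

Integrating over $s$ shows that $f$ is bounded and that $\ell(x)^2\le2K\log(C/f(x))$. Integrating over $x$ shows that $Ee^{s\ell(u^I)}\le e^{Ks^2/2}$, so $\ell(u^I)$ has sub-Gaussian tails.

The next lemma is an integration by parts in the manner of Stein (1981).

**Lemma 6.** $\;EN-T\,P(\Delta>0)=\tfrac12E\left[r\cdot\bigl(\ell(u^S-d)-\ell(u^I)\bigr)\right].$

*Proof.* Adding $\varepsilon$ to each observed payoff of $S$ before applying the policy produces a feasible policy. Its gain is

$$E[\Delta\,\bar N(u^S+\varepsilon,u^I)]=\iint(x-\varepsilon-y)\,\bar N(x,y)\,f(x-d-\varepsilon)f(y)\,dx\,dy.$$

This is maximal at $\varepsilon=0$. It is differentiable in $\varepsilon$, because $\bar N$ is bounded and $(x-y)f(x-d)f(y)$ and its first partial derivatives are integrable. Hence

$$E\bar N=-E[\Delta\bar N\,\ell(u^S-d)].$$

The same identity holds for $N^*$, which maximizes the gain pointwise. Subtracting gives $E[\bar N-N^*]=E[r\,\ell(u^S-d)]$. Shifting the payoffs of $I$ instead gives $E[\bar N-N^*]=-E[r\,\ell(u^I)]$. Average the two identities. ∎

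**Lemma 7.** *Let $\xi_i$ be iid with mean $\mu>0$ and $Ee^{\lambda(\xi_i-\mu)}\le e^{\lambda^2}$ for all $\lambda$. For $a>0$, let $\nu$ be the first $n$ with $\sum_{i\le n}\xi_i\ge a\sqrt n$, truncated at $m$. Then*

$$\mu E\nu\le(a^2+4\log m)/\mu+3\mu.$$

*Proof.* We have $\sum_{i\le\nu}\xi_i\le a\sqrt\nu+\max_{i\le m}\xi_i$, and the maximum has expectation at most $\mu+2\sqrt{\log m}$. Wald's identity and Jensen's inequality give

$$\mu E\nu\le a\sqrt{E\nu}+\mu+2\sqrt{\log m}.$$

Now use $a\sqrt{E\nu}\le a^2/(2\mu)+\mu E\nu/2$ and $4\sqrt{\log m}\le4(\log m)/\mu+\mu$. ∎

From now on, write

$$L=\log T,\qquad\mu=|\Delta|,\qquad r_0=\frac{2L}{\mu}\,\mathbf 1\{\Delta<0\}.$$

The function $r_0$ is the cost of exploration identified by Lai and Robbins (1985). Because $Er$ can be as large as $L^2$ (Lai, 1987), a first-order approximation of $Er$ would not suffice for Theorem 2. The following estimate does.

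**Lemma 8.** *As $T\to\infty$:*

*(i) $Er=O(L^2)$.*

*(ii) $E[\,|r-r_0|;\ \mu\ge L^{-2}\,]=O((\log L)^2)$.*

*(iii) If $g(u^S,u^I)$ is a fixed function with sub-Gaussian tails and $|g|\le C\mu$, then $E[rg]=E[r_0g]+O(\sqrt L(\log L)^2)$.*

*Proof.* Let $X_i$ and $Y_i$ denote payoffs of $S$ and $I$, and take $T$ large. The density of $\Delta$ is bounded, so $E[1/\mu;\ \mu\ge L^{-3}]=O(\log L)$.

**Part (i).** Consider choosing $S$ until $\sum_{i\le n}(Y_i-X_i)\ge\sqrt{8Ln}$, and $I$ thereafter. If $\Delta>0$, the probability of ever switching is at most $Te^{-2L}=1/T$, so the regret is at most $\mu$. If $\Delta<0$, Lemma 7 bounds the regret by $\min\{T\mu,\ 12L/\mu+3\mu\}$. These bounds have expectation $O(L^2)$.

**Part (ii), upper bound.** I compare the optimal policy with one that first deals separately with gaps that are not too small. Put

$$m_1=\lfloor L^6\rfloor,\quad m=\lceil L^{13}\rceil,\quad a=20\sqrt{\log L},\quad b=\sqrt{2\log(mT)},\quad h=\sqrt{2L/m}.$$

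To *commit* to an action is to choose it in all remaining periods. To *restart* is to discard all data and run the optimal policy from its first period until time runs out. Given the qualities, the regret incurred after a restart is at most $r$. The comparison policy works as follows, using fresh payoffs at each stage.

1. *Screening.* Choose $S$ until the first $n\le m_1$ with $|\sum_{i\le n}(X_i-Y_i)|\ge a\sqrt n$. Call this an alarm, positive or negative according to the sign of the sum. If there is no alarm, restart.
2. *After a positive alarm.* Choose $S$ for $m$ periods. Commit to $S$ if the average of $X_i-Y_i$ is at least $2h$. Otherwise restart.
3. *After a negative alarm.* Choose $I$ for $m$ periods, and let $\hat y$ be its average payoff minus $h$. Then choose $S$ until the first $n\le m$ with $\sum_{i\le n}(\hat y-X_i)\ge b\sqrt n$, and commit to $I$. If there is no such $n$, restart.

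Condition on qualities $(x,y)$. After any alarm, the probability of committing to the inferior action is at most $2/T$. In Stage 2, this is a normal tail bound. In Stage 3, such a commitment requires either $\hat y>y$, which has probability at most $1/T$, or $\sum_{i\le n}(x-X_i)\ge b\sqrt n$ for some $n\le m$, which has probability at most $me^{-b^2/2}=1/T$.

Call the screening *clean* if $|\sum_{i\le n}(X_i-Y_i)-n\Delta|<a\sqrt n/2$ for every $n$ up to its end. It fails to be clean with probability at most $2m_1e^{-a^2/16}\le2L^{-19}$. Let $\psi(x,y)$ be the probability of a clean screening that ends in an alarm.

A clean alarm has the sign of $\Delta$ and requires $\mu>a/(2\sqrt{m_1})$. A clean screening without an alarm requires $\mu<3a/(2\sqrt{m_1})$. Therefore

$$\psi=0\ \text{ if }\mu<L^{-3},\qquad\psi\ge\tfrac12\ \text{ if }\mu\ge L^{-2}.\tag{A2}$$

Consider what follows a clean alarm. Here $\mu\ge L^{-3}$ and $h\le\sqrt2L^{-6}$.

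If $\Delta>0$, Stage 2 has no regret, and it commits to $S$ except with probability $1/T$.

If $\Delta<0$, then $\hat y\ge y-2h$ except with probability $1/T$. On this event, the increments $\hat y-X_i$ dominate normal variables of unit variance and mean $\mu'=\mu-2h\ge\mu(1-3L^{-3})$. By Lemma 7, the regret of Stage 3 is then at most

$$\mu(b^2+4\log m)/\mu'^2+3\mu\;\le\;r_0+C(\log L)/\mu+3\mu.$$

Since $\mu'\sqrt m\ge b+\sqrt{2L}$, that stage commits to $I$ except with a further probability $1/T$.

It follows that the overall probability of a restart is at most $1-\psi+2/T$. The remaining sources of regret are bounded as follows.

- Screening costs at most $C(\log L)/\mu+3\mu$ if $\mu\ge L^{-3}$, by Lemma 7. Otherwise it costs at most $m_1\mu\le L^3$, and this case has prior probability $O(L^{-3})$.
- Stages 2 and 3 after an unclean screening contribute at most $2L^{-19}\cdot2m\mu=O(\mu)$.
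- Each exceptional event of probability $O(1/T)$ contributes $O(\mu)$.

The comparison policy thus has regret at most $(1-\psi)r+\psi r_0+e$, where $Ee=O((\log L)^2)$. Since $Er$ is minimal,

$$E[\psi(r-r_0)]\le C(\log L)^2.\tag{A3}$$

**Part (ii), lower bound.** This is a quantitative form of Lai and Robbins's change of measure. Call $y$ *typical* if $f(y)\ge L^{-3}$ and $E[r\mid u^I=y]\le L^4$. The first condition fails with probability at most $2L\cdot L^{-3}+P(|u^I|>L)=O(L^{-2})$. The second fails with probability $O(L^{-2})$, by Part (i) and Markov's inequality.

For typical $y$, we have $|\ell(y)|\le C\sqrt{\log L}$. By (A1), $f(x-d)\ge L^{-4}$ for all $x\in[y,y+1]$. Hence some $x'\in[y+L^{-4},y+2L^{-4}]$ has $r(x',y)\le L^{12}$, and so $T-\bar N(x',y)\le L^{16}$.

Take $x=y-\mu$ with $\mu\ge L^{-3}$, and suppose that $r(x,y)<r_0(x,y)$. Then $\bar N(x,y)\le2L^7$. Let $P$ and $P'$ be the laws of the history under $(x,y)$ and $(x',y)$. Markov's inequality gives

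$$P(N\ge T/2)+P'(N<T/2)\le CL^{16}/T.$$

The Bretagnolle–Huber inequality states that $P(B)+P'(B^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $B$ (Lattimore & Szepesvári, 2020, Theorem 14.2). The payoffs of $I$ have the same law under both measures, so the chain rule gives $\mathrm{KL}(P,P')=\bar N(x,y)(x'-x)^2/2$. Because $x'-x\le\mu(1+2/L)$, we obtain

$$r(x,y)\ge(2L-C\log L)/\mu.$$

Thus $(r_0-r)^+\le C(\log L)/\mu$ whenever $y$ is typical and $\mu\ge L^{-3}$. For every $y$, we also have $E[r_0;\ \mu\ge L^{-3}\mid u^I=y]\le CL\log L$, so atypical values contribute $o(1)$. By (A2),

$$E[\psi(r_0-r)^+]\le C(\log L)^2.$$

Together with (A3), this gives $E[\psi|r-r_0|]\le C(\log L)^2$. Part (ii) follows from (A2).

**Part (iii).** Split $E[|r-r_0||g|]$ into three regions.

On $\{\mu<L^{-2}\}$, the contribution is at most $CL^{-2}Er+CL\,P(\mu<L^{-2})=O(1)$.

Choose $C_1$ so that $P(|g|>C_1\sqrt L)\le T^{-4}$. On that event, use $(r+r_0)|g|\le T\mu|g|+CL$. By Hölder's inequality, the contribution is at most $\|\mu\|_2\|g\|_4+o(1)=O(1)$.

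On the remaining region, Part (ii) bounds the contribution by $O(\sqrt L(\log L)^2)$. ∎

### Proof of Theorem 2 and Theorem 1(iii)

For Theorem 2, take $d=0$ and $g=\frac12(\ell(u^S)-\ell(u^I))$. This function has sub-Gaussian tails, and $|g|\le K\mu/2$. Lemmas 6 and 8 give

$$EN-T/2=E[r_0g]+O(\sqrt L(\log L)^2).$$

Let $J(s)=\int(f(x+s)-f(x))^2dx$. Then

$$J'(s)=\int\bigl(f'(x)f(x+s)-f(x)f'(x+s)\bigr)\,dx.$$

Also, $J(s)\le\min\{s^2\int f'^2,\ 4\int f^2\}$. Both integrals are finite, because $f$ is bounded and $E\,\ell(u^I)^2<\infty$. Integration by parts therefore yields

$$E[r_0g]=L\int_0^\infty\frac{J'(s)}s\,ds=L\int_0^\infty\frac{J(s)}{s^2}\,ds=\frac L2\iint\left(\frac{f(x)-f(y)}{x-y}\right)^2dx\,dy.$$

The integral is finite by the bounds on $J$, and positive because $f$ is not constant. Undoing the rescaling multiplies it by $\sigma^2$. This proves Theorem 2.

For Theorem 1(iii), let $f$ be normal with variance $\tau^2$. Lemma 6 becomes

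$$EN-T\,P(\Delta>0)=\frac{d\,Er-E[r\Delta]}{2\tau^2}.$$

Lemma 8(iii), with $g=\Delta$, gives $E[r\Delta]=O(L)$. The density of $\Delta$ is bounded away from zero near the origin, so Lemma 8(ii) gives $Er\ge cL\log L$ for some $c>0$ and all large $T$.

Under full feedback, $2\tau^2-\theta_t=O(1/t)$. Hence $\Phi(d/\sqrt{\theta_t})-P(\Delta>0)=O(1/t)$, and $EN^F-T\,P(\Delta>0)=O(L)$. When $d<0$, it follows that $EN-EN^F\to-\infty$. ∎

### Proof of Theorem 3

Define $\bar N$, $N^*$, and $r$ as above, with $W$ in place of $T$, so that $R=Er$. Modify the optimal policy as follows. Before it sees the data, independently turn each failure of $S$ into a success with probability $\varepsilon$, and each success of $I$ into a failure with probability $\varepsilon$.

At qualities $u$, the modified policy behaves as the original does at

$$u'=\bigl(\varepsilon+(1-\varepsilon)u^S,\ (1-\varepsilon)u^I\bigr).$$

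The corresponding gap is $\Delta'=(1-\varepsilon)\Delta+\varepsilon$. The values $N^*(u)$ and $N^*(u')$ differ only when $|\Delta|\le\varepsilon/(1-\varepsilon)$. Optimality therefore implies

$$R\le E\bigl[\Delta(N^*-\bar N)(u')\bigr]+O(\varepsilon^2)=\frac{E\,r(u')+\varepsilon\,E(\bar N-N^*)(u')}{1-\varepsilon}+O(\varepsilon^2).$$

The point $u'$ is uniform on a subsquare of area $(1-\varepsilon)^2$. Since $r\ge0$, we have $E\,r(u')\le R/(1-\varepsilon)^2$. Also, $E(\bar N-N^*)(u')=EN-W/2+O(\varepsilon)$. Letting $\varepsilon\downarrow0$ gives $EN-W/2\ge-3R$.

Reversing both alterations gives $\Delta'=(1-\varepsilon)\Delta-\varepsilon$, and the same calculation yields $EN-W/2\le3R$.

Finally, the proof of Lemma 8(i) uses only a bounded density and finite mean for $\Delta$, and the moment bound of Lemma 7 for payoff differences. These hold here, so $R=O(\log^2T)$ when $w_t=1$. ∎

### A Counterexample to the Index Rule

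Take the normal model with $w_t=\delta^{t-1}$, $T=\infty$, $\sigma=\tau_S=1$, and $Eu^I=0$. The Gittins index of $S$ exceeds its prior mean by a positive constant. Fix $d<0$ close enough to zero that the index is positive. The index rule then starts with $S$, whatever the value of $\tau_I$.

Any policy that starts with $S$ gains at most $d+(W-1)E\Delta^+$. Instead, start with $I$, observe its payoff $Y$, and commit to $S$ if $Y<0$ and to $I$ otherwise. This gains $(W-1)E[\Delta;\ Y<0]$.

Write $\Delta=-Y+\xi$, where $\xi=u^S+(Y-u^I)$ has a law that does not depend on $\tau_I$. If $\Delta$ and $-Y$ have different signs, both are at most $|\xi|$ in absolute value. Hence

$$E\Delta^+-E[\Delta;\ Y<0]\le E\bigl[\,|\xi|;\ |Y|\le|\xi|\,\bigr]\longrightarrow0\qquad\text{as }\tau_I\to\infty.$$

For large $\tau_I$, the only optimal first choice is therefore $I$. ∎
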